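\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Short proofs of the structure theorems for attacked linear control loops, and a corrected stability condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Ding, Zhong, Zhao and Shi showed that, in a linear time-invariant discrete-time feedback loop, the undetectable attacks form the image subspace of the plant, the ineffective attacks form the image subspace of the controller, and faults and attacks act dually. We give shorter proofs of these results. The two characterizations follow from linearity and the uniqueness of the attack-free trajectory, without solving the attacked loop. The closed-loop formulas and the duality are instances of one substitution. We also show that the stability condition stated by the same authors for simultaneous faults and attacks is false, already for a unit delay plant. For their optimal controller and stable perturbations, we prove the condition and its error bound with a missing cross term restored. The corrected condition is exact over norm balls of such perturbations, with attack radius below one.
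\end{abstract}

\begin{IEEEkeywords}
Stealthy attacks, image subspace, fault-tolerant control, resilient control, robust stability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} a plant and its controller communicate over a network, each keeps its own record of the input and the output. An attacker who alters the transmitted signals makes the two records disagree. It is then natural to ask which attacks leave one of the records unchanged, and how an attack differs from a fault in the plant.

The limits of attack detection for linear plants were studied in \cite{PDB}. Smith \cite{Smith} introduced the covert attack, which uses a plant model to cancel the effect of an actuator signal at the sensors. Ding et al.\ \cite{DLZ} identified the attacks that an observer-based residual cannot see, called kernel attacks. The counterpart for a detector on the plant side appears in \cite{Xue}, and the splitting of the data space into the image subspaces of plant and controller is applied to attacks in \cite{LD24}.

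Li, Ding, Zhong, Zhao and Shi \cite{LDZZS} develop these ideas into a theory that does not depend on a detector. Their paper names no single main theorem. We take its main result to be the description of the attacked loop in \cite[Theorems 5--9]{LDZZS}, on which their detection and control schemes are built, together with its dual for faults \cite[Theorems 3--4]{LDZZS}. Their proofs first solve the loop at both sites. They then decompose the attack by the Bezout identity to obtain the characterizations, and they treat each multiplicative case by a separate computation. Their control design ends with a stability condition for simultaneous faults and attacks \cite[Theorem 14]{LDZZS}, which we examine as well.

This paper makes the following contributions.
\begin{itemize}
\item Both characterizations \cite[Theorems 8--9]{LDZZS} are proved by one chain of equivalences that needs no closed-loop formula (Theorem \ref{T1}). The argument for undetectable attacks also covers every nonlinear or time-varying controller for which the attack-free loop has a unique solution.
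\item The five results \cite[Theorems 3--7]{LDZZS} are obtained from one substitution, with two misprints corrected (Theorem \ref{T2}).
\item The condition of \cite[Theorem 14]{LDZZS} cannot be proved as stated, because it is false (Example \ref{E1}). We prove the theorem with a stronger hypothesis and a larger error bound (Theorem \ref{T3}). The new hypothesis is exact over norm balls of stable perturbations with attack radius below one (Theorem \ref{T4}).
\end{itemize}

The tools are classical. Viewing a loop as the intersection of two sets of trajectories is Willems' approach \cite{Willems}, and the splitting of a signal along two graphs is the parallel projection of \cite{DGS}. The corrected stability condition is a form of the arcsine inequality of Qiu and Davison \cite{QD}, which was extended to uncertain communication channels in \cite{ZQG,ZKQ}. We do not claim that inequality as new; we prove it directly for the two-site controller of \cite{LDZZS}.

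\noindent\textbf{Notations.} Signals are real sequences on $k\ge0$, identified with their formal $z$-transforms, and systems start at rest. Rational matrices act on formal Laurent series in $z^{-1}$. As in \cite{LDZZS}, an inverse appearing in a formula of Sections \ref{S2} and \ref{S3} is assumed to exist as a rational matrix. $\RH$ denotes the proper stable real-rational matrices, $\mathcal{RL}_\infty$ the real-rational matrices without poles on $|z|=1$, and $G^*(z)=G^T(z^{-1})$. We write $\col(\cdot,\cdot)$ for stacking and $|\cdot|$ for the Euclidean norm.

\section{Preliminaries and Problem Formulation}\label{S2}

\subsection{The loop and its two records}

Let $G$ and $K$ be the proper real-rational transfer matrices of a plant and a stabilizing controller. The networked loop is
\begin{align}
y&=Gu^a+r_{y,0}+f_0, & u^a&=u+a_u,\label{plant}\\
u&=Ky^a+r_{u,0}, & y^a&=y+a_y,\label{ctrl}
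\end{align}
with disturbance $r_{y,0}$, fault $f_0$, command $r_{u,0}$ and attack $(a_u,a_y)$. The records at the plant and at the control station are
\[
w=\col(u^a,y),\qquad w^c=\col(u,y^a).
\]
Their difference, the attack information potential of \cite{LDZZS}, is
\[
a=w-w^c=\col(a_u,-a_y).
\]
The loop is well-posed. Thus, for $f_0=0$ and given $r_{y,0},r_{u,0}$, exactly one signal $w_0$ satisfies both the plant equation and the controller equation. It is the attack-free trajectory.

\begin{definition}[\cite{LDZZS}]
In a fault-free loop, an attack is \emph{undetectable} (at the control station) if $w^c=w_0$, and \emph{unactuable} if $w=w_0$.
\end{definition}

\subsection{Coprime factorizations}

We use a standard doubly coprime factorization over $\RH$ \cite{ZDG},
\[
G=NM^{-1}=\hat M^{-1}\hat N,\qquad K=-\hat Y\hat X^{-1}=-X^{-1}Y,
\]
where $M,\hat M,X,\hat X$ have proper inverses. With
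\begin{align*}
I_G&=\col(M,N), & K_G&=[\,-\hat N\ \ \hat M\,],\\
I_K&=\col(-\hat Y,\hat X), & K_K&=[\,X\ \ Y\,],
\end{align*}
the Bezout identity for these square block matrices reads
\begin{equation}\label{bez}
\begin{bmatrix}K_K\\K_G\end{bmatrix}\begin{bmatrix}I_G&I_K\end{bmatrix}=I.
\end{equation}
Multiplying (\ref{plant}) by $\hat M$ and (\ref{ctrl}) by $X$ gives the equivalent equations
\begin{equation}\label{ker}
K_Gw=r,\qquad K_Kw^c=v,
\end{equation}
where $r=\hat M(r_{y,0}+f_0)$ and $v=Xr_{u,0}$.

\subsection{Fault and attack models}

A fault has the form $f_0=\Pi_0^fw+\bar f_0$ with $\Pi_0^f\in\RH$. Hence
\begin{equation}\label{fault}
r=\Pi^fw+f,\quad \Pi^f=\hat M\Pi_0^f,\quad f=\hat M(r_{y,0}+\bar f_0).
\end{equation}
An attack has the form $\col(a_u,a_y)=\Pi^a\col(u,y)+\eta$ with $\Pi^a\in\RH$ and $\eta\in\ell_2$. Put $E=\diag(I,0)$ and $S=\diag(I,-I)$. Then $\col(a_u,a_y)=Sa$ and $\col(u,y)=w-ESa$. Solving for $a$, first in terms of $w$ and then in terms of $w^c=w-a$, gives
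\begin{equation}\label{att}
a=\Phi^aw+\bar\eta=\Phi^cw^c+\eta^c,
\end{equation}
where
\begin{align*}
\Phi^a&=S(I+\Pi^aE)^{-1}\Pi^a, & \bar\eta&=S(I+\Pi^aE)^{-1}\eta,\\
\Phi^c&=(I-\Phi^a)^{-1}\Phi^a, & \eta^c&=(I-\Phi^a)^{-1}\bar\eta.
\end{align*}

\subsection{Problem formulation}

We determine the undetectable and the unactuable attacks, compute both records under (\ref{fault}) or (\ref{att}), and decide how large $\Phi^a$ and $\Pi^f$ may be when they act together.

\section{System Dynamics under Attacks and Faults}\label{S3}

\subsection{Undetectable and unactuable attacks}

Whatever the attacker does, each record satisfies the equation of its own site. This observation is enough for the first theorem.

\begin{theorem}\label{T1}
Given any solution of (\ref{plant})--(\ref{ctrl}) with $f_0=0$, the attack is
\begin{enumerate}
\item[(i)] undetectable if and only if $a=I_G\xi$ for some signal $\xi$;
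\item[(ii)] unactuable if and only if $a=I_K\zeta$ for some signal $\zeta$.
\end{enumerate}
In either case, $\xi$ or $\zeta$ belongs to $\ell_2$ if and only if $a$ does.
\end{theorem}

\begin{proof}
The record $w^c$ satisfies the controller equation, $w$ satisfies the plant equation, and only $w_0$ satisfies both. Therefore
\begin{align*}
w^c=w_0&\iff w^c\text{ satisfies the plant equation}\\
&\iff w-w^c\text{ lies in the graph of }G,
\end{align*}
where the second step subtracts two instances of a linear equation. Since $G=NM^{-1}$, that graph is the range of $I_G$, which proves (i). Exchanging plant and controller proves (ii). Finally, $I_G,I_K$ are stable and have the stable left inverses $K_K,K_G$, which gives the last assertion.
\end{proof}

This is \cite[Theorems 8--9]{LDZZS}, for additive and multiplicative attacks alike, and without assuming that the attack is bounded. Sufficiency in (i) is the covert attack of \cite{Smith}.

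\begin{remark}
The displayed equivalences use nothing about the controller except the uniqueness of $w_0$. Hence (i) holds for any controller with that property, for example any strictly causal one, even if it is nonlinear, time-varying or not stabilizing. The stable left inverse of $I_G$ exists by coprimeness of $(M,N)$ alone.
\end{remark}

\subsection{Closed-loop dynamics and duality}

Identity (\ref{bez}) is symmetric in plant and controller. Let $(K_1,I_1)$ and $(K_2,I_2)$ be the pairs $(K_K,I_G)$ and $(K_G,I_K)$, in either order.

\begin{lemma}\label{L1}
Given a rational matrix $\Delta$ and signals $s,t$, the equations
\begin{equation}\label{two}
K_1x=\Delta x+s,\qquad K_2x=t
\end{equation}
hold if and only if $x=I_1\sigma+I_2t$ with
\[
(I-\Delta I_1)\sigma=s+\Delta I_2t.
\]
\end{lemma}

\begin{proof}
By (\ref{bez}), the solutions of the second equation are the signals $x=I_1\sigma+I_2t$, and for these $K_1x=\sigma$. Insert this in the first equation.
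\end{proof}

\begin{theorem}\label{T2}
Given the loop (\ref{ker}), the following statements hold.

(i) Under the attack (\ref{att}) and without faults, the loop is equivalent to
\begin{equation}\label{dualK}
(K_K-K_K\Phi^a)w=v+K_K\bar\eta,\qquad K_Gw=r.
\end{equation}
The record at the plant is $w=I_G\sigma+I_Kr$, where
\[
\sigma=(I-K_K\Phi^aI_G)^{-1}(v+K_K\bar\eta+K_K\Phi^aI_Kr).
\]

(ii) In the same situation, the record at the control station is $w^c=I_Gv+I_K\tau$, where
\[
\tau=(I+K_G\Phi^cI_K)^{-1}(r-K_G\eta^c-K_G\Phi^cI_Gv).
\]

(iii) Under the fault (\ref{fault}) and without attacks, the loop is equivalent to
\begin{equation}\label{dualG}
(K_G-\Pi^f)w=f,\qquad K_Kw=v.
\end{equation}
With $\Phi^f=(I-\Pi^fI_K)^{-1}$ and $\Psi^f=\Phi^f\Pi^fI_G$,
\begin{gather}
w=I_Gv+I_K(\Phi^ff+\Psi^fv),\label{wf}\\
(K_G-\Pi^f)(I_G+I_K\Psi^f)=0.\label{lr}
\end{gather}
In particular, the faulty loop is stable if $\Phi^f\in\RH$.
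\end{theorem}

\begin{proof}
In (\ref{ker}), substitute $w^c=w-a$ for (i), $w=w^c+a$ for (ii), and $w^c=w$ for (iii). By (\ref{att}) and (\ref{fault}), the result is (\ref{two}) with the following data:
\[
\begin{array}{c|ccccc}
 & x & (K_1,I_1) & \Delta & s & t\\ \hline
\text{(i)} & w & (K_K,I_G) & K_K\Phi^a & v+K_K\bar\eta & r\\
\text{(ii)} & w^c & (K_G,I_K) & -K_G\Phi^c & r-K_G\eta^c & v\\
\text{(iii)} & w & (K_G,I_K) & \Pi^f & f & v
\end{array}
\]
These substitutions are reversible, and Lemma \ref{L1} gives the three formulas. For (\ref{lr}), put $f=0$ and note that (\ref{wf}) solves (\ref{dualG}) for every $v$.
\end{proof}

Equation (\ref{dualK}) says that an attack perturbs the left factors of the controller by $[\,\Delta_X\ \Delta_Y\,]=-K_K\Phi^a$. Equation (\ref{dualG}) says that a fault perturbs those of the plant by $-\Pi^f$, and (\ref{lr}) supplies the matching right factors $I_G+I_K\Psi^f$. This is the duality of \cite{LDZZS}.

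\begin{remark}
Part (i) contains Theorem 7 of \cite{LDZZS}, and its cases $\Phi^a=0$ and $\bar\eta=0$ are Theorem 5. Part (ii) is Theorem 6, and part (iii) is Theorems 3 and 4. Two misprints are corrected here. The term $v_\Delta^a$ in Theorem 6 carries a surplus factor $I_K$, which gives it the wrong dimension. The term $a_\eta$ in Theorem 7 applies the sign matrix $S$ to $\bar\eta$ a second time.
\end{remark}

\section{Stability under Simultaneous Faults and Attacks}\label{S4}

\subsection{The two-site controller}

From now on the plant factors are normalized: $I_G^*I_G=I$ and $K_GK_G^*=I$. For $Q,\bar Q\in\RH$ put
\[
K_Q=K_K-QK_G,\qquad I_{\bar Q}=I_K+I_G\bar Q.
\]
In \cite[Section V-B]{LDZZS}, the control station enforces $K_Q\col(u_1,y^a)=v$, and the plant applies $u^a=u_1+a_u+Q_2r$ with $Q_2\in\RH$. Thus $K_Kw=v+K_Qa+\bar Qr$, where $\bar Q=Q+(X+Q\hat N)Q_2$. Combining this with $K_Gw=r$ and (\ref{bez}) gives $w=I_G(v+K_Qa)+I_{\bar Q}r$. With $a=\Phi^aw+\bar\eta$ and $r=\Pi^fw+f$, we reach the loop equation used there:
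\begin{gather}
(I-T)w=I_Gv+I_GK_Q\bar\eta+I_{\bar Q}f,\label{loop}\\
T=I_GK_Q\Phi^a+I_{\bar Q}\Pi^f.\notag
\end{gather}
We assume $\Phi^a,\Pi^f\in\RH$. Since $[\,I_G\ I_{\bar Q}\,]$ is invertible over $\RH$, the loop is stable exactly when $(I-T)^{-1}\in\RH$. The control difference is $e=w-I_Gv$.

The square matrix $U=\col(I_G^*,K_G)$ is unitary on $|z|=1$, because $K_GI_G=0$. Put $H_0=I_G^*I_K$. Expanding $0=K_KU^*UI_K$ gives $K_KK_G^*=-H_0$. Hence, with $H=H_0+Q$ and $\bar H=H_0+\bar Q$,
\begin{equation}\label{coord}
UI_G=\begin{bmatrix}I\\0\end{bmatrix},\quad
UI_{\bar Q}=\begin{bmatrix}\bar H\\I\end{bmatrix},\quad
K_QU^*=[\,I\ \ {-H}\,].
\end{equation}
The design in \cite{LDZZS} minimizes $\|K_Q\|_\infty$ and $\|I_{\bar Q}\|_\infty$. By (\ref{coord}), both minima equal $\gamma=(1+J^2)^{1/2}$, where
\[
J=\inf_{R\in\RH}\|H_0+R\|_\infty .
\]
So the constants $J_0$ and $\bar J_0$ of \cite{LDZZS} both equal $J$. We call $(Q,\bar Q)$ \emph{optimal} if $\|H\|_\infty=\|\bar H\|_\infty=J$; the two parameters need not coincide.

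\subsection{A counterexample}

Write $\alpha=\|\Phi^a\|_\infty$ and $\beta=\|\Pi^f\|_\infty$. For an optimal and stable controller, \cite[Theorem 14]{LDZZS} asserts that
\begin{equation}\label{claim}
b:=\gamma(\alpha^2+\beta^2)^{1/2}<1
\end{equation}
implies stability and
\begin{equation}\label{claim2}
\|e\|_2\le\frac{b\|v\|_2+\gamma(\|\bar\eta\|_2^2+\|f\|_2^2)^{1/2}}{1-b}.
\end{equation}
Both assertions fail.

\begin{example}\label{E1}
Let $G=z^{-1}$ and $K=0$, with
\[
M=\hat M=\tfrac1{\sqrt2},\quad N=\hat N=\tfrac{z^{-1}}{\sqrt2},\quad X=\hat X=\sqrt2,
\]
and $Y=\hat Y=0$. Then $H_0=z$, and $\|z+R\|_\infty\ge\|z+R\|_2\ge1$ for all $R\in\RH$. So $J=1$, $\gamma=\sqrt2$, and $Q=\bar Q=Q_2=0$ gives an optimal and stable controller. Let $v=0$ and $r_{y,0}=0$, so that $u=0$.

Take $a_u=0.4y$, $a_y=0$ and $f_0=0.7z^{-1}y+\bar f_0$. Then $\Phi^a=\Pi^a$, $\alpha=0.4$ and $\beta=0.7/\sqrt2$, which gives $b=0.9$. Nevertheless,
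\[
y(k)=1.1\,y(k-1)+\bar f_0(k),
\]
and the loop is unstable.

Next take $\Phi^a=0$ and $\Pi^f=0$. Let $a_u$ be the unit impulse $\delta$, and let $a_y=0$ and $f_0=z^{-1}\delta$. Then $e=\col(\delta,2z^{-1}\delta)$ and $\|e\|_2^2=5$. But $\|\bar\eta\|_2^2=1$ and $\|f\|_2^2=1/2$, so (\ref{claim2}) would give $\|e\|_2^2\le3$. This also contradicts the bound in \cite[Theorem 12]{LDZZS}.
\end{example}

The argument in \cite{LDZZS} treats the ranges of $I_G$ and $I_{\bar Q}$ as orthogonal at the optimum. In fact $I_G^*I_{\bar Q}=\bar H$ has norm $J$, which is positive in general.

\subsection{The corrected condition}

For $s,t\ge0$ define
\begin{align*}
\rho(s,t)&=\big((\gamma s+Jt)^2+t^2\big)^{1/2}\\
&=\big(\gamma^2(s^2+t^2)+2\gamma Jst\big)^{1/2}.
\end{align*}
The last summand is the term missing from (\ref{claim}) and (\ref{claim2}).

\begin{theorem}\label{T3}
Given the loop (\ref{loop}) with optimal $(Q,\bar Q)$ and $\Phi^a,\Pi^f\in\RH$, suppose that $b_*:=\rho(\alpha,\beta)<1$. Then the loop is stable and, for $v,\bar\eta,f\in\ell_2$,
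\[
\|e\|_2\le\frac{b_*\|v\|_2+\rho(\|\bar\eta\|_2,\|f\|_2)}{1-b_*}.
\]
\end{theorem}

\begin{proof}
Multiplication by $U$ preserves the norm of two-sided $\ell_2$ sequences. By (\ref{coord}), for $x_1,x_2\in\ell_2$,
\begin{align}
\|I_GK_Qx_1+I_{\bar Q}x_2\|_2^2&=\|K_Qx_1+\bar Hx_2\|_2^2+\|x_2\|_2^2\notag\\
&\le\rho(\|x_1\|_2,\|x_2\|_2)^2.\label{key}
\end{align}
Taking $x_1=\Phi^ax$ and $x_2=\Pi^fx$ gives $\|T\|_\infty\le b_*<1$. The Neumann series then shows that $(I-T)^{-1}\in\RH$, with norm at most $1/(1-b_*)$. By (\ref{loop}),
\[
(I-T)e=TI_Gv+(I_GK_Q\bar\eta+I_{\bar Q}f).
\]
The first term has norm at most $b_*\|v\|_2$, and (\ref{key}) bounds the second.
\end{proof}

We have $b_*=b$ when $J\alpha\beta=0$, so the stability claim of \cite{LDZZS} is correct for attacks alone or faults alone. In general $b_*^2\le(1+J/\gamma)b^2$, so $b\le1/\sqrt2$ always suffices. The second case of Example \ref{E1} attains the new error bound, since $\rho(1,1/\sqrt2)^2=5$.

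\begin{remark}
Put $\theta=\arcsin(1/\gamma)$. For $\alpha,\beta<1$, the inequality $b_*<1$ rearranges to $\alpha<\sin(\theta-\arcsin\beta)$, that is,
\[
\arcsin\alpha+\arcsin\beta<\arcsin(1/\gamma).
\]
This is the form of the conditions in \cite{QD,ZQG,ZKQ}, which concern a single controller, corresponding to $Q=\bar Q$.
\end{remark}

\subsection{Exactness of the condition}

It remains to see whether a choice $Q\ne\bar Q$ could do better. For this purpose only, we use Nehari's theorem for rational matrices \cite{Francis,Peller}. Let $P_-$ be the orthogonal projection onto $\mathcal H_2^\perp$. For $H_0\in\mathcal{RL}_\infty$, the theorem states that the infimum $J$ is attained and equals the norm of the Hankel operator $g\mapsto P_-(H_0g)$ on $\mathcal H_2$. This operator has finite rank and attains its norm at a nonzero real-rational $g$. The first step below is the classical maximizing-vector argument \cite{Peller}.

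\begin{theorem}\label{T4}
Given optimal $(Q,\bar Q)$ and numbers $0\le\alpha<1$, $\beta\ge0$, the loop (\ref{loop}) is stable for all $\Phi^a,\Pi^f\in\RH$ with $\|\Phi^a\|_\infty\le\alpha$ and $\|\Pi^f\|_\infty\le\beta$ if and only if $\rho(\alpha,\beta)<1$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{T3}, because $\rho$ is increasing in each argument. Suppose that $\rho:=\rho(\alpha,\beta)\ge1$. For the maximizing vector $g$, we have $P_-(Hg)=P_-(H_0g)$, and so
\[
J\|g\|_2=\|P_-(Hg)\|_2\le\|Hg\|_2\le J\|g\|_2.
\]
Equality holds throughout. Thus $Hg=P_-(H_0g)$, and $|Hg|=J|g|$ on the unit circle. The same holds for $\bar H$, so $Hg=\bar Hg$.

Divide $g$ by the largest power of $z-1$ common to its entries, and let $z\to1$ along the circle. This yields real unit vectors $q$ and $\nu$ with
\[
H(1)q=\bar H(1)q=J\nu,
\]
where $\nu$ is arbitrary if $J=0$. Define
\begin{align*}
\varphi&=\gamma^{-1}U(1)^T\col(\nu,-Jq),\\
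x&=\alpha I_G(1)K_Q(1)\varphi+\beta I_{\bar Q}(1)q.
\end{align*}
Then $|\varphi|=1$. By (\ref{coord}), $K_Q(1)\varphi=\gamma\nu$ and $U(1)x=\col((\gamma\alpha+J\beta)\nu,\beta q)$, so $|x|=\rho$. The perturbations
\[
\Phi^a=\frac{\alpha}{\rho^2z}\,\varphi x^T,\qquad \Pi^f=\frac{\beta}{\rho^2z}\,qx^T
\]
have norms $\alpha/\rho\le\alpha$ and $\beta/\rho\le\beta$. They give $T(\infty)=0$ and $T(1)x=x$. The loop is therefore well-posed, and $(I-T)^{-1}$ has a pole at $z=1$.
\end{proof}

\begin{remark}
The destabilizing $\Phi^a$ comes from the attack $\Pi^a=S\Phi^a(I-E\Phi^a)^{-1}$, which is stable because $\alpha<1$. If $G$ is stable, then $\Pi_0^f=\hat M^{-1}\Pi^f$ is stable too. If $G$ is unstable, the faults $\hat M\Pi_0^f$ with $\Pi_0^f\in\RH$ form a smaller class, and we do not claim necessity within that class.
\end{remark}

\section{Conclusions}

The structure theorems of \cite{LDZZS} rest on the fact that each record satisfies the equation of its own site. Uniqueness of the attack-free trajectory then gives the undetectable and the unactuable attacks, and one substitution gives the closed-loop formulas and their duality. The image subspaces of plant and controller are complementary, but for $J>0$ they are not orthogonal, even for the optimal controller. The stability condition for simultaneous faults and attacks therefore needs the cross term $2\gamma J\alpha\beta$, and with that term it is exact in the sense of Theorem \ref{T4}.

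\end{document}
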